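# When Is the Variational Approximation of the Degree-corrected Latent Block Model Exact?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree-corrected latent block model (DC-LBM) is fitted by maximizing a lower bound on the log-likelihood that treats row and column labels as independent given the network. The usual justification is that the posterior collapses to a point mass. We determine when the bound is asymptotically exact, and find that no collapse is needed. Suppose that the numbers of rows and columns are comparable, the degrees diverge, and the parameters are generic. The gap between the maximized bound and the log-likelihood, maximized over all parameters including the degree parameters, is then asymptotically a sum of two-node terms. It vanishes if and only if the expected number of edges joining an ambiguous row to an ambiguous column vanishes. When the two sides are equally hard to cluster, this happens at half the degree required for exact recovery. We also obtain the leading constant of the gap below the threshold, its limit law at the threshold, and an estimate of it that takes one pass over the edges.

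*Keywords:* biclustering, bipartite graph, exact recovery, mean-field approximation, variational gap

## 1 Introduction

Biclustering groups the rows and the columns of a data matrix at the same time. When the matrix records a bipartite network, a standard tool is the latent block model (LBM) of Govaert and Nadif (2003). The LBM tends to sort nodes by degree. Zhao, Hao and Zhu (2024) removed this tendency by giving each node its own degree parameter, as Karrer and Newman (2011) had done for the stochastic block model (SBM). The result is the DC-LBM.

The likelihood of the DC-LBM is a sum over exponentially many labelings. Following Govaert and Nadif (2008), Zhao, Hao and Zhu maximize a lower bound that factorizes the posterior between rows and columns. They show that the observed degrees solve the M step for every label distribution, and that the fraction of misclassified nodes vanishes when the degrees diverge. They motivate the factorization informally: a posterior that concentrates on one labeling must factorize. That argument needs every label to be recovered, which is much more than consistency provides.

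In this paper, we ask when the factorization really costs nothing. Let $I_i$ and $I_j$ be the error exponents for classifying row $i$ and column $j$ of an $m\times n$ network when all other labels are known. For $m\asymp n$ and generic parameters, we show that the loss in maximized log-likelihood is governed by
$$\Xi=\frac1n\Big(\sum_i e^{-I_i}\Big)\Big(\sum_j e^{-I_j}\Big).$$
The loss vanishes exactly when $\Xi\to0$, and it has order $\Xi$ when $\Xi\to\infty$. If all exponents equal $I$, the threshold is $I=\frac12\log n$, whereas exact recovery begins at $I\sim\log n$. In between, polynomially many labels on both sides remain uncertain, and yet the variational distribution matches the fitted joint posterior in total variation.

The closest earlier results obtain exactness from collapse of the posterior. Celisse, Daudin and Pierre (2012) treat the dense SBM. Bickel et al. (2013) and Gaucher and Klopp (2021) assume degrees much larger than $\log n$. Mariadassou and Matias (2015) give conditions for collapse in the SBM and the LBM, and Brault, Keribin and Mariadassou (2020) prove the corresponding likelihood equivalence for the LBM.

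At lower degrees, Zhang and Zhou (2020) and Liu, Wang and Yue (2026) prove optimal error exponents for variational iterations. These measure the distance to the true labels, rather than to the posterior. General mean-field bounds, such as those of Basak and Mukherjee (2017), have errors $o(n)$. To our knowledge, neither a sharp threshold nor a limit law for the variational gap has been published, even without degree correction.

Our proof uses the closed-form M step to reduce both likelihoods to a smooth function of finitely many counts. We then keep the dependence inside isolated pairs of ambiguous nodes and show that all other dependence is negligible. The exponents are those of Abbe and Sandon (2015) and Zhou and Amini (2020), and the sparsity of ambiguous nodes was exploited by Mossel, Neeman and Sly (2015). Yin, Wang and Sarkar (2020) studied variational families built from pairs of nodes. Our estimate of the gap is an edgewise correction in the spirit of the Bethe approximation.

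Sections 2 and 3 describe the model, the estimator and the gap. Section 4 states the results, and Section 5 gives an example. The appendix contains the proofs.

## 2 Model

Let $A$ be an $m\times n$ matrix of counts. The letters $i,k$ refer to rows and row clusters, $j,l$ to columns and column clusters, and $v$ to a node of either type. An *edge* is a pair $(i,j)$ with $A_{ij}\ge1$. Write $d_v$ for the degree of $v$, and $N=\sum_{ij}A_{ij}$.

A labeling is $x=(z,w)\in\{1,\dots,K\}^m\times\{1,\dots,L\}^n$. With $\Phi=(\pi,\rho,\theta,\lambda,\mu)$, the DC-LBM has joint likelihood
$$P(x,A;\Phi)=\prod_i\pi_{z_i}\prod_j\rho_{w_j}\prod_{i,j}\mathrm{Poi}(A_{ij};\theta_i\lambda_j\mu_{z_iw_j})$$
and marginal likelihood $P(A;\Phi)=\sum_xP(x,A;\Phi)$. Here $\pi,\rho$ range over probability vectors, and $\theta,\lambda,\mu$ over all nonnegative values.

## 3 Variational expectation-maximization

### 3.1 General framework

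For a distribution $q$ on labelings, with entropy $\mathrm{Ent}(q)$, put
$$J(q,\Phi)=E_q\log P(x,A;\Phi)+\mathrm{Ent}(q)=\log P(A;\Phi)-\mathrm{KL}\big(q\,\|\,P(\cdot\mid A;\Phi)\big).$$
Let $(\hat q,\hat\Phi)$ be a global maximizer subject to $q(z,w)=q_1(z)q_2(w)$, with $\hat\Phi$ given by the M step below. By Proposition 2 of Zhao, Hao and Zhu, $\hat q$ is a product over nodes. From now on, "product" has this meaning. We study
$$\hat\Delta=\mathrm{KL}\big(\hat q\,\|\,P(\cdot\mid A;\hat\Phi)\big),\qquad \Delta=\sup_\Phi\log P(A;\Phi)-J(\hat q,\hat\Phi).$$
The first is the error of the E step. The second is the total loss against exact maximum likelihood, so $0\le\hat\Delta\le\Delta$.

### 3.2 M step

Let $T(x)$ collect the block sums $N_{kl}=\sum_{ij}A_{ij}1(z_i=k,w_j=l)$ and the cluster sizes $m_k,n_l$. Write $T(q)=E_qT(x)$. With $+$ denoting summation over an index, define
$$F(T)=\sum_{k,l}N_{kl}\log\frac{N_{kl}N_{++}}{N_{k+}N_{+l}}+\sum_km_k\log\frac{m_k}{m_+}+\sum_ln_l\log\frac{n_l}{n_+}.$$
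The entries of $\nabla F$ are the logarithms in this display. Set $c_A=\sum_vd_v\log d_v-N\log N-N-\sum_{ij}\log A_{ij}!$. The first part of the next statement rewrites Proposition 1 of Zhao, Hao and Zhu.

**Proposition 1.** *For a product $q$,*
$$\max_\Phi J(q,\Phi)=c_A+F(T(q))+\mathrm{Ent}(q).$$
*If $T(q)$ has positive entries, a maximizer is given by $\theta_i=d_i/\sqrt N$, $\lambda_j=d_j/\sqrt N$ and $(\log\mu,\log\pi,\log\rho)=\nabla F(T(q))$. At this maximizer, for every $x$,*
$$\log P(x,A;\Phi)=c_A+\nabla F(T(q))\cdot T(x)-\frac1N\sum_{k,l}\mu_{kl}\{N_{k+}(x)-N_{k+}(q)\}\{N_{+l}(x)-N_{+l}(q)\}.\tag{1}$$

### 3.3 E step and an estimate of the gap

Since $\sum_lN_{+l}(\hat q)\hat\mu_{kl}=N$ for every $k$, the E step reduces to
$$\hat q_{ik}\propto\hat\pi_k\exp\Big(\sum_{j,l}A_{ij}\hat q_{jl}\log\hat\mu_{kl}\Big),\tag{2}$$
and likewise for columns. Let $e_k,e_l$ be coordinate vectors, and take $\log\hat\mu$ entrywise. Define
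$$W_{ij}(k,l)=A_{ij}(e_k-\hat q_i)^T(\log\hat\mu)(e_l-\hat q_j),$$
$$\hat\psi_{ij}=\log\sum_{k,l}\hat q_{ik}\hat q_{jl}e^{W_{ij}(k,l)},\qquad\hat\Psi=\sum_{i,j}\hat\psi_{ij}.$$
Only edges contribute to $\hat\Psi$, and each takes $O(KL)$ operations.

## 4 Asymptotic properties

We condition on the true labeling $x^*=(z^*,w^*)$, and bars denote expectations. Put $a_{ij}=\mathbb EA_{ij}$, $T^*=T(x^*)$, $\bar T=\mathbb ET^*$ and
$$\eta^*=(\log\mu^*,\log\pi^*,\log\rho^*)=\nabla F(\bar T).$$
Then $\mu^*$ is the canonical parameter of Zhao, Hao and Zhu, and $a_{ij}=\bar d_i\bar d_j\mu^*_{z_i^*w_j^*}/\bar N$. We fix $K,L\ge2$ and let $n\to\infty$ under the following assumptions.

- $H_1$: $m\asymp n$, and the cluster proportions $\pi^*,\rho^*$ have positive limits.
- $H_2$: $a_{ij}\asymp d/n$ uniformly in $i,j$, where $d=d(n)\to\infty$.
- $H_3$: The table $[\bar N_{kl}/\bar N]$ has a limit with no two proportional rows and no two proportional columns.

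Apart from $m\asymp n$, these are the assumptions of Zhao, Hao and Zhu along a convergent sequence. The degree scale $d$ may diverge arbitrarily slowly. A superscript $\circ$ denotes a limit.

Define the log cross-ratios
$$\gamma_{kk'll'}=\log\frac{\mu^*_{kl}\,\mu^*_{k'l'}}{\mu^*_{kl'}\,\mu^*_{k'l}}.$$
Let $g$ count the pairs of row and column cluster permutations that preserve $(\pi^\circ,\rho^\circ,\gamma^\circ)$. This adapts the symmetries of Mariadassou and Matias (2015) and Brault et al. (2020) to degree correction. Some results also use the following.

- $H_4$: $\gamma^\circ_{kk'll'}\ne0$ whenever $k\ne k'$ and $l\ne l'$.
- $H_5$: For $k\ne k'$, the numbers $\log(\mu^\circ_{k'l}/\mu^\circ_{kl})$, $l\le L$, are not all integer multiples of one real number. The same holds for columns.

For almost all limits, $g=1$ and $H_4,H_5$ hold. When $K=L=2$, $H_4$ follows from $H_3$.

With $\beta_l=\bar N_{+l}/\bar N$ and $k\neq k'$, let
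$$\phi_{kk'}(t)=1-\sum_l\beta_l(\mu^*_{kl})^{1-t}(\mu^*_{k'l})^t.$$
This function is strictly concave and vanishes at $0$ and $1$. Denote its maximizer by $t_{kk'}$ and its maximum by $\kappa_{kk'}$, and put $\sigma^2_{kk'}=-\phi_{kk'}''(t_{kk'})$. Set
$$I_{ik}=\bar d_i\kappa_{z_i^*k},\qquad I_i=\min_{k\ne z_i^*}I_{ik},\qquad U_r=d^{-1/2}\sum_ie^{-I_i}.$$
Define the column quantities, including $U_c$, symmetrically. Then $\Xi=(d/n)U_rU_c$.

**Definition 1 (Two-node gap).** The oracle score of row $i$ is
$$h_i(k)=\log\frac{\pi^*_k}{\pi^*_{z_i^*}}+\sum_jA_{ij}\log\frac{\mu^*_{kw_j^*}}{\mu^*_{z_i^*w_j^*}},$$
and $h_j(l)$ is defined symmetrically. Let
$$O_{ij}(k,l)\propto\exp\{h_i(k)+h_j(l)+A_{ij}\gamma_{z_i^*k\,w_j^*l}\}.$$
Put $\psi_{ij}=\min_{b,b'}\mathrm{KL}(b\otimes b'\,\|\,O_{ij})$, where $b,b'$ are probability vectors, and $\Psi=\sum_{ij}\psi_{ij}$.

Think of a node as ambiguous when its best wrong label has a bounded score. Lemma 2 below shows that $U_r$ and $U_c$ are the orders of the expected numbers of ambiguous rows and columns. Thus $\Xi$ is the order of the expected number of edges between them. Our first theorem reduces the gap to the two-node terms.

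**Theorem 1.** *Under $H_1$–$H_3$, we have $\Psi=O_p(\Xi)+o_p(1)$ and*
$$\Psi-o_p(1+\Xi)\le\hat\Delta\le\Delta\le\Psi+\log g+o_p(1+\Xi),\qquad\hat\Psi=\Psi+o_p(1+\Xi).$$

In particular, suppose $g=1$ and $\Xi$ is bounded. Then $J(\hat q,\hat\Phi)+\hat\Psi$ equals the maximum log-likelihood up to $o_p(1)$. Moreover $\hat\Phi$, whose degree parameters are just the rescaled observed degrees, maximizes the exact log-likelihood up to $o_p(1)$.

Next we give the threshold and compare it with collapse of the posterior.

**Theorem 2.** *Assume $H_1$–$H_4$ and $g=1$.*

*(a) $\Delta\to0$ in probability if and only if $\Xi\to0$.*

*(b) If $\Xi\to\infty$, then $\mathbb E\Psi\asymp\Xi$ and $\Delta/\mathbb E\Psi\to1$ in probability.*

*(c) Let $\Xi\to0$. If $U_r\to0$, then $\hat q_1(z^*)\to1$ in probability, after relabeling. If $U_r\to\infty$, then $\max_z\hat q_1(z)\to0$ in probability. The same holds for the fitted posterior, and for columns.*

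*Parts (a) and (b) also hold for $\hat\Delta$ and $\hat\Psi$.*

Finally, we identify the constant and the critical law. Let $\omega=(k,k',l,l')$ with $k\ne k'$ and $l\ne l'$. Let $\psi_\omega(y,y')$ be the least KL divergence of a product distribution from the distribution on $(b,b')\in\{0,1\}^2$ proportional to $\exp(by+b'y'+bb'\gamma^\circ_\omega)$. Define
$$\nu_\omega(dy,dy')=\exp(-t^\circ_{kk'}y-t^\circ_{ll'}y')\,dy\,dy',$$
$$\Xi_\omega=\Big(\frac{\pi^*_{k'}\mu^*_{k'l}}{\pi^*_k\mu^*_{kl}}\Big)^{t_{kk'}}\Big(\frac{\rho^*_{l'}\mu^*_{kl'}}{\rho^*_l\mu^*_{kl}}\Big)^{t_{ll'}}\sum_{i:z_i^*=k}\ \sum_{j:w_j^*=l}\frac{a_{ij}\,e^{-I_{ik'}-I_{jl'}}}{2\pi\sigma_{kk'}\sigma_{ll'}(\bar d_i\bar d_j)^{1/2}}.$$
Note that $\sum_\omega\Xi_\omega\asymp\Xi$.

**Theorem 3.** *Assume $H_1$–$H_5$ and $g=1$. Each integral $\int\psi_\omega\,d\nu_\omega$ is finite and positive.*

*(a) If $\Xi\to\infty$, then $\Delta=(1+o_p(1))\sum_\omega\Xi_\omega\int\psi_\omega\,d\nu_\omega$.*

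*(b) If $\Xi_\omega\to\xi_\omega<\infty$ for every $\omega$, then*
$$\Delta\ \xrightarrow{\ \mathcal D\ }\ \sum_\omega\ \sum_{(y,y')\in\Pi_\omega}\psi_\omega(y,y'),$$
*where the $\Pi_\omega$ are independent Poisson processes on $\mathbb R^2$ with intensities $\xi_\omega\nu_\omega$.*

*Both statements also hold for $\hat\Delta$ and $\hat\Psi$.*

## 5 An example

Take $m=n$, cluster proportions $(1/3,2/3)$ on both sides, and
$$\mu^*=\begin{pmatrix}2&1/2\\1/2&5/4\end{pmatrix}.$$
Then $g=1$, $H_4$ and $H_5$ hold, and $\kappa=\max_t\{1-\frac23 4^{-t}-\frac13(5/2)^t\}\approx0.14$.

If all expected degrees equal $d$, then $\Xi=ne^{-2\kappa d}$. The gap diverges, has a nondegenerate limit, or vanishes according as $2\kappa d-\log n$ tends to $-\infty$, a constant, or $+\infty$. For $\kappa d=\alpha\log n$ with $\frac12<\alpha<1$, the approximation is exact although each side has $n^{1-\alpha+o(1)}$ ambiguous nodes.

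Now spread the expected degrees evenly over $[d/2,3d/2]$ within each cluster. For $d\asymp\log n$ we get $\Xi\asymp ne^{-\kappa d}/d^2$. The approximation becomes exact at $\kappa d=\log n-2\log\log n$, while the posterior collapses at $\kappa d=2\log n-3\log\log n$. Low-degree nodes move both thresholds, but the factor of two remains.

## 6 Conclusion

The cost of factorizing the DC-LBM posterior comes from edges whose two ends are both uncertain. Such edges disappear well before uncertain nodes do, and their total cost can be estimated from the variational fit.

Our results concern the global maximizer, Poisson edges, and sides of comparable size. Other settings remain open. So does the exact threshold when $H_4$ fails, although Theorem 1 shows that $\Xi\to0$ is still sufficient if $g=1$.

## Appendix A. Proofs

Constants $c,C>0$ may change from line to line, and "whp" means with probability tending to one. By passing to subsequences, we may assume either the *sparse case* $d\le(\log n)^{3/2}$ or the *dense case* $d>(\log n)^{3/2}$.

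The assumptions give $cd\le I_v\le Cd$, so $ne^{-Cd}\le\Xi\le ne^{-cd}$. All maximizers $t_{kk'},t_{ll'}$ stay in a compact subset of $(0,1)$.

### A.1 Proof of Proposition 1

Put $\Theta_k=\sum_iq_{ik}\theta_i$, $\Lambda_l=\sum_jq_{jl}\lambda_j$ and $\Omega_{kl}=\Theta_k\Lambda_l\mu_{kl}$, and evaluate all counts at $q$. The log-sum inequality gives
$$\sum_iq_{ik}d_i\log(\theta_i/d_i)\le N_{k+}\log(\Theta_k/N_{k+}),$$
and similarly for columns. Substituting into $J$ yields
$$J(q,\Phi)\le c_A+F(T(q))+\mathrm{Ent}(q)-R(q,\Phi),\tag{3}$$
where
$$R=\sum_km_k\log\frac{m_k}{m\pi_k}+\sum_ln_l\log\frac{n_l}{n\rho_l}+\sum_{k,l}\Big(N_{kl}\log\frac{N_{kl}}{\Omega_{kl}}-N_{kl}+\Omega_{kl}\Big).$$
Each of the three sums is nonnegative. At the stated parameter, (3) is an equality and $R=0$. Empty margins can be discarded.

For (1), expand $N^{-1}\sum_{kl}\mu_{kl}N_{k+}(x)N_{+l}(x)$ around the margins of $q$. We have $\sum_l\mu_{kl}N_{+l}(q)=\sum_k\mu_{kl}N_{k+}(q)=N$, and all margins have total $N$. Hence the constant term is $N$ and the linear terms vanish. ∎

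### A.2 Lemmas on the oracle scores

Let $o_v(k)\propto e^{h_v(k)}$ and $p_v=1-o_v(x^*_v)$. The interaction in $O_{ij}$ vanishes unless both labels are wrong. Testing the minimum in Definition 1 with $o_i\otimes o_j$ therefore gives
$$0\le\psi_{ij}\le 1(A_{ij}\ge1)\,e^{CA_{ij}}p_ip_j.\tag{4}$$

We will also use the following fact.

$(*)$ If a distribution $O$ is within a constant ratio of $o_i\otimes o_j$, then so is its best product approximation.

Indeed, the optimal factors satisfy $b(k)\propto\exp\{\sum_lb'(l)\log O(k,l)\}$ and the symmetric equation.

Put $Y_v=\sum_{k\ne x_v^*}\exp\{t_{x_v^*k}h_v(k)\}$. Since $p_v\le\sum_{k\ne x^*_v}\min(1,e^{h_v(k)})$,
$$p_v\le Y_v,\qquad p_v^{1-c}\le CY_v.\tag{5}$$
The Poisson generating function gives $\mathbb Ee^{th_i(k)}=(\pi^*_k/\pi^*_{z_i^*})^t\exp\{-\bar d_i\phi_{z_i^*k}(t)\}$. The rest of this subsection assumes the sparse case.

**Lemma 1.** *Let $\mathcal U$ consist of $b_r$ rows and $b_c$ columns, and let $\mathcal E$ be a set of row–column pairs. Then*
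$$\mathbb E\Big[\prod_{(i,j)\in\mathcal E}1(A_{ij}\ge1)\prod_{v\in\mathcal U}Y_v\Big]\le C^{|\mathcal U|+|\mathcal E|}e^{Cb_rb_cd/n}\Big(\frac dn\Big)^{|\mathcal E|}\prod_{v\in\mathcal U}e^{-I_v}.$$
*Consequently, consider a fixed tree, or any star, with $a$ nodes of which $b$ are marked, including a row and a column. The sum of $\prod_{v\text{ marked}}Y_v$ over its copies in the network has mean at most*
$$C^ad^{a-1}e^{-cd(b-2)}\,\Xi.\tag{6}$$

*Proof.* Expand the $Y_v$. Each term is a constant times $\exp\sum_{ij}A_{ij}(r_{ij}+r'_{ij})$, with bounded coefficients $r$ coming from rows and $r'$ from columns. Its expectation factorizes over entries, and
$$e^{r+r'}-1=(e^r-1)+(e^{r'}-1)+(e^r-1)(e^{r'}-1).$$
The last term occurs for at most $b_rb_c$ entries. The others give the product of the single-node expectations. Bounding $1(A_{ij}\ge1)$ by $A_{ij}$ adds a factor $a_{ij}e^{r+r'}\le Cd/n$. For (6), sum over the positions of the nodes, using $\sum_{ij}e^{-I_i-I_j}=n\Xi$ and $\sum_ve^{-I_v}\le ne^{-cd}$. ∎

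Call a wrong label $k$ *nearest* for $v$ if it minimizes $\kappa^\circ_{x_v^*k}$. Other wrong labels have $I_{vk}\ge I_v+cd$. For fixed $M$, let $G_{vk}$ be the event that $|h_v(k)|\le M$ and all other wrong labels have score at most $-\sqrt d$.

**Lemma 2.** *The following hold uniformly in $v$, and also conditionally on one entry of $A$ being $0$ or being $1$.*

*(i) $\mathbb Ep_v\le Ce^{-I_v}/\sqrt d$. The part of this expectation on which no $G_{vk}$ with $k$ nearest occurs is at most $(Ce^{-cM}+o(1))e^{-I_v}/\sqrt d$.*

*(ii) For $k$ nearest and $M$ large, $\mathbb P(G_{vk})\asymp e^{-I_{vk}}/\sqrt d$.*

*(iii) Assume $H_5$. For $k$ nearest, $t=t_{x_v^*k}$, $\sigma=\sigma_{x_v^*k}$ and continuous $\varphi$,*
$$\mathbb E[\varphi(h_v(k));G_{vk}]=\frac{\mathbb Ee^{th_v(k)}}{\sqrt{2\pi\bar d_v\sigma^2}}\Big\{\int_{-M}^M\varphi(y)e^{-ty}dy+o(1)\Big\}.$$

*Proof.* Take a row $v$ in cluster $k_0$, and tilt by $e^{th_v(k)}$. The counts of $v$ into the column clusters remain independent Poisson variables. Their means become $\bar d_vr_le^{tu_l}$, where $r_l=\beta_l\mu^*_{k_0l}$ and $u_l=\log(\mu^*_{kl}/\mu^*_{k_0l})$. Fixing an entry changes one mean by $O(d/n)$ and shifts the scores by $O(1)$.

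Under the tilt, $h_v(k)$ has mean $O(1)$ and variance $\bar d_v\sigma^2+o(1)$. It is a sum of $\lceil d\rceil$ i.i.d. terms with bounded third moments. By the Berry–Esseen theorem, every unit interval has tilted probability at most $C/\sqrt d$. For large $M$, the interval $[-M,M]$ has tilted probability at least $c/\sqrt d$.

Let $k$ be nearest and let $k'$ be another wrong label, with corresponding $t'$ and $u'_l$. At the limiting parameters, convexity and $\sum_lr_le^{tu_l}u_l=0$ give
$$0\ge\kappa_{k_0k}-\kappa_{k_0k'}=\sum_lr_l(e^{t'u_l'}-e^{tu_l})\ge t'\sum_lr_le^{tu_l}u'_l.$$
Equality in the last step would force $u'=(t/t')u$, and hence $\phi_{k_0k}(t/t')=0$. Then $u'=u$, contradicting $H_3$. So $h_v(k')$ has tilted mean at most $-cd$. By Chebyshev's inequality, it exceeds $-\sqrt d$ with tilted probability $O(1/d)$. Undoing the tilt and using $e^{-ty}\min(1,e^y)\le e^{-c|y|}$ proves (i) and (ii).

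Under $H_5$, the tilted characteristic function of $h_v(k)$ has modulus at most
$$\exp\Big\{-cd\sum_l(1-\cos\zeta u_l)\Big\}\le e^{-c_Bd\zeta^2}\qquad(|\zeta|\le B)$$
for each fixed $B$. Apply Fourier inversion and dominated convergence. They show that $(2\pi\bar d_v\sigma^2)^{1/2}$ times the tilted law converges to Lebesgue measure on integrable test functions with compactly supported Fourier transform. Such functions determine vague convergence (Breiman, 1968, Section 10.2). Undoing the tilt gives (iii). ∎

Given $A_{ij}$, the scores $h_i$ and $h_j$ are independent. Changing $A_{ij}$ from $0$ to $a$ multiplies $p_ip_j$ by at most $e^{Ca}$. Hence (4) and Lemma 2(i) give
$$\mathbb E\Psi\le C\Xi,\tag{7}$$
and the entries with $A_{ij}\ge2$ contribute only $O(\Xi d/n)$.

### A.3 Proof of Theorem 1

Let $S(x)$ be the set of nodes mislabeled by $x$, and $s(q)=E_q|S(x)|$. For a node set $S$, put $\mathrm{vol}(S)=\sum_{v\in S}d_v$ and $e(S)=\sum_{i,j\in S}A_{ij}$. Let $\tau=e^{-\sqrt d}$. Set $\mathcal N=\{x:|S(x)|\le\tau n\}$ in the sparse case and $\mathcal N=\{x^*\}$ in the dense case. Define $Z=\sum_{x\in\mathcal N}e^{F(T(x))}$.

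**Lemma 3.** *Whp, after relabeling the clusters of $\hat q$,*
$$s(\hat q)+\|T(\hat q)-T^*\|\le ne^{-cd},\qquad\sup_\Phi\log P(A;\Phi)\le c_A+\log Z+\log g+o(1).$$

*Proof.* Put $\chi(s)=s\log\{e(m+n)/s\}$. We first show that whp, for every $x$ with $s_r$ wrong rows, $s_c$ wrong columns and $s=s_r+s_c$,
$$\sum_{v\in S}h_v(x_v)\le-cds+C\chi(s),\quad\mathrm{vol}(S)\le Cds+C\chi(s),\quad e(S)\le\frac{Cds_rs_c}n+C\chi(s).\tag{8}$$
For the first two bounds, treat rows and columns separately, so that the summands are independent. Use $\mathbb Ee^{h_v(k)/2}\le e^{-cd}$ for wrong labels, and $\mathbb P(X\ge2\mathbb EX+y)\le e^{-y}$ for Poisson $X$. There are at most $e^{C\chi(s)}$ labelings with $s$ errors, and $\sum_{s\ge1}e^{-\chi(s)}\to0$. A union bound proves (8).

Since $\chi$ is concave, (8) may be averaged over any product $q$. With $s=s(q)$, it gives
$$\|T(q)-T^*\|\le C\{ds+\chi(s)\}.\tag{9}$$

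Relabel $q$ so that $s(q)$ is minimal. We claim that whp, uniformly in $q$,
$$F(T(q))-F(T^*)\le-cds+C\chi(s).\tag{10}$$

First let $s\le\delta n$, with $\delta$ small. On the segment from $T^*$ to $T(q)$, we have $\|\nabla F-\eta^*\|\le C\delta+o(1)$. Moreover,
$$\eta^*\cdot\{T(x)-T^*\}=\sum_{v\in S}h_v(x_v)+\sum_{i,j\in S}A_{ij}\gamma_{z_i^*z_i\,w_j^*w_j}.\tag{11}$$
So (10) follows from (8) and (9).

Now let $s>\delta n$. As in Zhao, Hao and Zhu, bilinearity and a union bound over $2^{m+n}$ pairs of subsets give $\sup_q|N_{kl}(q)-\mathbb EN_{kl}(q)|=o_p(dn)$. The first sum in $F$ is $N$ times the mutual information of the block table, and the other sums are $O(n)$.

The expected table of $q$ arises from the true table by passing each margin through a stochastic confusion matrix. Equality in the data-processing inequality requires all clusters that feed a common output to have proportional rows, or proportional columns. By $H_3$, both confusion matrices must then be permutations. By $H_2$, the condition $s>\delta n$ keeps this pair of matrices away from all pairs of permutations. Compactness gives a loss of at least $cdn$, which proves (10).

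Concavity gives $\mathrm{Ent}(q)\le C\chi(s)$. Comparing $\hat q$ with the point mass at $x^*$ thus yields $cd\,s(\hat q)\le C\chi(s(\hat q))$. With (9), this proves the first assertion.

For the second, apply (3) to point masses. A labeling outside all permuted copies of $\mathcal N$ has $\chi(s)=o(ds)$. By (10), these labelings contribute $o(1)e^{c_A}Z$ to $P(A;\Phi)$, uniformly in $\Phi$. Each permuted copy of $\mathcal N$ contributes at most $e^{c_A}Z$. It contributes at most $e^{c_A-\epsilon n}Z$ unless it contains an $x$ with $R(x,\Phi)\le\epsilon n$.

For such an $x$, Pinsker's inequality places $\pi,\rho$ within $C\sqrt\epsilon+o(1)$ of the correspondingly permuted $\pi^\circ,\rho^\circ$. Also $\Omega_{kl}/N_{kl}(x)\to1$, because $N_{kl}(x)\asymp dn$. Since $\Omega$ and $\mu$ have the same cross-ratios, the log cross-ratios of $\mu$ approach the permuted $\gamma^\circ$. For small $\epsilon$, one $\Phi$ can meet these conditions for at most $g$ permutations. ∎

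Put $\hat p_v=1-\hat q_v(x_v^*)$. By Lemma 3, $\log\hat\mu$ is bounded whp. Under $\hat q$, the variable $W_{ij}$ has mean zero, $|W_{ij}|\le CA_{ij}$ and $E|W_{ij}|\le CA_{ij}\hat p_i\hat p_j$. Hence
$$0\le\hat\psi_{ij}\le e^{CA_{ij}}\hat p_i\hat p_j.\tag{12}$$

In the dense case, (8) and Lemma 3 give $p_v,\hat p_v\le e^{-cd}$ and $\max A_{ij}=o(d)$. Thus $\Xi,\Psi,\hat\Psi\to0$. Since $J(\hat q,\hat\Phi)\ge c_A+F(T^*)$, the theorem follows from Lemma 3. Henceforth assume the sparse case, in which $\tau=n^{-o(1)}$.

**Step 1: blocks.** Call a quantity *negligible* if it is $O_p(\tau^c\Xi)$ for some $c>0$. Whp,
$$\sum_vp_v\le ne^{-cd},\qquad\|T^*-\bar T\|\le\tau^3n,\qquad e(S)\le2|S|\ \text{ whenever }|S|\le\tau n.\tag{13}$$
The first two bounds follow from Markov's and Chebyshev's inequalities. A set of size $s$ violates the third with probability at most $(Cds/n)^{2s}$, so the union bound is $\sum_{s\le\tau n}(Cd^2s/n)^s\to0$. In particular, all $A_{ij}\le4$.

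A node is *heavy* if $d_v>d^2$, and *light* otherwise. The heavy set $\mathcal H$ has negligible volume, because
$$\mathbb E[d_v;d_v>d^2]\le e^{-2d^2}\mathbb Ee^{3d_v}\le e^{-d^2}.$$

A node is *warm* if $p_v\ge\tau$. A *dimer* is an edge between two warm light nodes with no third warm node within distance two of either end. Dimers are disjoint, and no node is adjacent to two of them. Call the other edges *free*. Let $D$ be the number of dimers, and let $\partial$ be the set of nodes outside the dimers that are adjacent to one.

For every fixed $M$, the following quantities are negligible:
$$\sum_{(i,j)\text{ free}}p_ip_j,\qquad\sum_{v\in\partial}p_v,\qquad\sum_{\substack{\text{stars with}\\ \ge3\text{ nodes}}}\ \prod_{v\in\text{star}}Mp_v,\qquad Dd^2\tau^3,\qquad\frac{D^2d^4}n.\tag{14}$$
In the first sum, edges with a heavy end contribute at most $\mathrm{vol}(\mathcal H)$. Edges with an end that is not warm contribute $O_p(\tau^cd\,\Xi)$, by (5) and (6). Every remaining free edge lies in a path with at most four nodes, three of them warm. Since $1(v\text{ warm})\le Y_v/\tau$, there are $O_p(\tau^{-3}d^3e^{-cd}\Xi)$ such paths.

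The second and third sums follow from (6) in the same way. Finally, $D=O_p(\tau^{-2}d\,\Xi)$ and $D\le\sum_vp_v/\tau$, which handles the last two quantities.

Partition the nodes into *blocks*, namely the dimers and the remaining singletons. For a light block $B$, let $T_B(x_B)=T(x_B,x^*_{-B})-T^*$, so that $\|T_B\|\le Cd^2$. For a heavy singleton, let $T_B=0$. Define
$$\tilde T(x)=T^*+\sum_BT_B(x_B),$$
$$V(x)=\#\{\text{free edges within }S(x)\setminus\mathcal H\}+|(S(x)\cap\partial)\setminus\mathcal H|+\mathrm{vol}(\mathcal H).$$
An edge between two light blocks affects $T-\tilde T$ only when both ends are mislabeled. Therefore
$$\|T(x)-\tilde T(x)\|\le CV(x).\tag{15}$$

**Step 2: a reference distribution.** Within distance $cn$ of $\bar T$, the gradient of $F$ is bounded and its Hessian is $O(1/n)$. Since $F$ is homogeneous of degree one, any $u,u'$ in this region satisfy
$$F(u')=\nabla F(u)\cdot u'+O(\|u'-u\|^2/n).\tag{16}$$

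Call a distribution *tame* if its blocks are independent and its factor on each light block $B$ is within a constant ratio of $\bigotimes_{v\in B}o_v$. By (14), the mean of $V$ under a tame distribution is negligible.

For $\|u-T^*\|\le\tau^3n$, let $Q_u(x)\propto\exp\{\nabla F(u)\cdot\tilde T(x)\}$. By (11) and (13), its light factors equal $o_v$ or $O_{ij}$ up to a ratio $e^{O(d^2\tau^3)}$. So $Q_u$ is tame, and
$$\|E_{Q_u}\tilde T-T^*\|\le Cd^2\sum_vp_v\le\tau^3n.$$
Brouwer's theorem supplies a point $u$ with $E_{Q_u}\tilde T=u$. Fix it, and write
$$Q=Q_u,\qquad\eta=\nabla F(u),\qquad\Gamma=\log\sum_xe^{\eta\cdot\tilde T(x)},\qquad f(x)=V(x)+\frac{\|\tilde T(x)-u\|^2}n.$$

We claim that, for every fixed $M$,
$$\log E_Q\exp(Mf1_{\mathcal N})=o_p(1+\Xi).\tag{17}$$
By the Cauchy–Schwarz inequality, we may treat the two terms of $f$ separately.

For the first term, let $\mathcal U(x)$ contain the light mislabeled nodes that lie in $\partial$ or share a free edge with another light mislabeled node. On $\mathcal N$, (13) gives $V\le3|\mathcal U|+\mathrm{vol}(\mathcal H)$.

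A graph without isolated nodes has a spanning forest of stars, given by any minimal edge cover. Thus $\mathcal U$ is a disjoint union of *pieces*, each of which is a node of $\partial$ or a star of one or more free edges. Summing over the possible values of $\mathcal U$ and using tameness,
$$E_Qe^{3M|\mathcal U|}\le\sum_{\mathcal U}\prod_{v\in\mathcal U}Ce^{3M}p_v\le\exp\Big(\sum_{\text{pieces}}\ \prod_{v\in\text{piece}}Ce^{3M}p_v\Big).$$
The exponent is negligible by (14).

For the second term, $\tilde T-u$ is a sum of independent centered vectors of norm at most $Cd^2$, and
$$E_Q\|\tilde T-u\|^2\le Cd^4\sum_vp_v\le\tau n.\tag{18}$$
On $\mathcal N$ we have $\|\tilde T-u\|\le Cd^2\tau n$. Bernstein's inequality therefore gives, for all $y>0$,
$$Q\big(\|\tilde T-u\|^21_{\mathcal N}/n>y\big)\le Ce^{-cy/(d^4\tau)}.$$
Since $d^4\tau\to0$, this proves (17).

On $\mathcal N$, (15) and (16) give $F(T(x))\le\eta\cdot\tilde T(x)+Cf(x)$. Hence
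$$\log Z\le\Gamma+o_p(1+\Xi).\tag{19}$$

**Step 3: the variational optimum.** Let $q^\dagger$ minimize $\mathrm{KL}(q\|Q)$ over products. It agrees with $Q$ on singletons, and it is tame by $(*)$. By (4) and (14),
$$\mathrm{KL}(q^\dagger\|Q)=\sum_{\text{dimers}}\psi_{ij}+O(Dd^2\tau^3)=\Psi+o_p(\Xi).\tag{20}$$
For $q=q^\dagger$ and $q=\hat q$, both $T(q)$ and $E_q\tilde T$ lie within $o(n)$ of $\bar T$. So (15) and (16) give
$$F(T(q))+\mathrm{Ent}(q)=\Gamma-\mathrm{KL}(q\|Q)+O\big(E_qV+\|E_q\tilde T-u\|^2/n\big).\tag{21}$$
For $q^\dagger$, the remainder is negligible because $\|E_{q^\dagger}\tilde T-u\|\le Cd^2D$. For $\hat q$, it is at most $CE_{\hat q}f$.

Put $\mathcal K=\mathrm{KL}(\hat q\|Q)$. Lemma 3 and Chernoff's bound give $\hat q(\mathcal N^c)\le e^{-\tau n}$, while $f\le n^C$. The inequality $E_{\hat q}X\le\mathcal K+\log E_Qe^X$, together with (17), now gives
$$E_{\hat q}f\le\mathcal K/M+o_p(1+\Xi)$$
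for every fixed $M$.

The value of (21) at $\hat q$ is at least its value at $q^\dagger$. It follows that $(1-C/M)\mathcal K\le\Psi+o_p(1+\Xi)$, with $C$ independent of $M$. Also $\mathcal K\ge\mathrm{KL}(q^\dagger\|Q)$. Using (7) and (20), and letting $M\to\infty$, we obtain
$$\mathcal K=\Psi+o_p(1+\Xi),\qquad E_{\hat q}f=o_p(1+\Xi),\tag{22}$$
$$J(\hat q,\hat\Phi)=c_A+\Gamma-\Psi+o_p(1+\Xi).\tag{23}$$
Lemma 3, (19) and (23) prove the upper bound on $\Delta$.

**Step 4: the lower bound.** Let $\hat u=T(\hat q)$ and $\hat\eta=\nabla F(\hat u)$. The distance $\|\hat u-E_{\hat q}\tilde T\|$ is at most $CE_{\hat q}V$, and also at most $n$. Hence $\|\hat u-u\|^2/n\le CE_{\hat q}f=o_p(1+\Xi)$. By (15) and (16),
$$\hat\eta\cdot E_QT+\mathrm{Ent}(Q)=\eta\cdot u+\mathrm{Ent}(Q)+o_p(1+\Xi)=\Gamma+o_p(1+\Xi).$$

The margins $N_{k+},N_{+l}$ are additive over nodes, so those of $T(x)$ and $\tilde T(x)$ differ by at most $\mathrm{vol}(\mathcal H)$. The last term of (1), with $q=\hat q$, therefore has $Q$-mean bounded in absolute value by
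$$\frac Cn\big\{E_Q\|\tilde T-u\|^2+\|\hat u-u\|^2+\mathrm{vol}(\mathcal H)^2\big\}=o_p(1+\Xi),$$
where we used (18). Thus
$$\log P(A;\hat\Phi)\ge J(Q,\hat\Phi)=c_A+\Gamma+o_p(1+\Xi).$$
Subtracting (23) proves the lower bound on $\hat\Delta$.

**Step 5: the estimate $\hat\Psi$.** By (12), the free edges contribute at most $CE_{\hat q}V$ to $\hat\Psi$. For a dimer $B=(i,j)$, let $\hat Q_B(k,l)\propto\hat q_{ik}\hat q_{jl}e^{W_{ij}(k,l)}$. Then $\hat\psi_{ij}=\mathrm{KL}(\hat q_B\|\hat Q_B)$. By (2),
$$\hat Q_B(x_B)\propto\exp\{\hat\eta\cdot E_{\hat q}[T\mid x_B]\}.$$
Since $\|\hat\eta-\eta\|\le C\tau^3$,
$$|\log(\hat Q_B/Q_B)|\le Cd^2\tau^3+C\sum_{v\in\partial\text{ adjacent to }B}\hat p_v.$$
Each $v$ is adjacent to at most one dimer, so these bounds sum to at most $CDd^2\tau^3+CE_{\hat q}V$. Finally, $\sum_{\text{dimers}}\mathrm{KL}(\hat q_B\|Q_B)$ lies between $\mathrm{KL}(q^\dagger\|Q)$ and $\mathcal K$. Now (20) and (22) give $\hat\Psi=\Psi+o_p(1+\Xi)$. ∎

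### A.4 Proof of Theorem 2

Sufficiency in (a) follows from Theorem 1. For necessity and for (b), we may assume $\Xi\ge c$, which forces the sparse case.

Define $\psi^M_{ij}$ as follows. If $A_{ij}=1$ and $G_{ik'}\cap G_{jl'}$ occurs for some nearest $k',l'$, set $\psi^M_{ij}=\psi_\omega(h_i(k'),h_j(l'))$ with $\omega=(z_i^*,k',w_j^*,l')$. Otherwise set $\psi^M_{ij}=0$. Let $\Psi_M=\sum_{ij}\psi^M_{ij}$.

On the event just described, $(*)$ shows that $O_{ij}$ and its best product approximation have bounded ratio and put mass $O(e^{-\sqrt d})$ on the remaining labels. So $\psi_{ij}=\psi^M_{ij}+o(1)$ there, uniformly. With (4) and Lemma 2, this gives
$$\mathbb E|\Psi-\Psi_M|\le(Ce^{-cM}+o(1))\,\Xi.\tag{24}$$
By $H_4$, the continuous function $\psi_\omega$ is strictly positive. For fixed large $M$, we thus have $\Psi\ge\Psi_M/2$ eventually, and $\mathbb E\Psi_M\asymp\Xi$ by Lemma 2(ii).

Let $\varphi$ be continuous with $\varphi(0)=0$, and put $X_e=\varphi(\psi^M_{ij})$ for $e=(i,j)$. We claim that, for fixed $r$,
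$$\sum_{e_1,\dots,e_r\text{ distinct}}\mathbb E[X_{e_1}\cdots X_{e_r}]=\Big(\sum_e\mathbb EX_e\Big)^r+o((1+\Xi)^r).\tag{25}$$

The $X_e$ are bounded, and $X_e\ne0$ requires an edge whose ends both have $Y_v\ge e^{-M}$. Suppose two pairs of a tuple share a node or are joined by an edge. The nodes of the tuple are then spanned by a forest of at most $r-1$ nontrivial trees, one of which has at least three nodes. By Lemma 1, such tuples contribute $O(d^Ce^{-cd}(1+\Xi)^{r-1})$.

For a node-disjoint tuple, the entries of $A$ joining different pairs all vanish with probability $1-O(d/n)$. Given this event, the $X_{e_a}$ are independent. By Lemma 1, each conditional mean differs from $\mathbb EX_e$ by $O((d/n)^2e^{-I_i-I_j})$. The total error is $O((d/n)(d\,\Xi)^r)$.

Finally, tuples sharing a node contribute $O(de^{-cd}(d\,\Xi)^{r-1})$ to $(\sum_e\mathbb EX_e)^r$. This proves (25).

Taking $r=2$ gives $\mathrm{Var}(\Psi_M)=O(\Xi)+o(\Xi^2)$. By the Paley–Zygmund inequality, $\mathbb P(\Psi\ge c\,\Xi)\ge c$. Together with Theorem 1, this proves necessity in (a). If $\Xi\to\infty$, Chebyshev's inequality and (24) give $\Psi=\mathbb E\Psi+o_p(\Xi)$, which proves (b).

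For (c), the dense case has $U_r\to0$ and follows from Lemma 3. In the sparse case, (22) and $\hat\Delta\to0$ show that $Q$, $\hat q$ and the fitted posterior agree up to $o_p(1)$ in total variation. There are no heavy nodes whp. Under $Q$, the row labels are independent, with laws within a constant ratio of $o_i$.

If $U_r\to0$, Lemma 2(i) gives $\sum_ip_i\to0$ in probability, so $Q(z=z^*)\to1$. If $U_r\to\infty$, Lemma 2(ii) and independence of the rows of $A$ show that some $G_{ik}$ occurs for a diverging number of rows. Each such row has largest $Q$-probability at most $1-c$. Hence $\max_zQ(z)\to0$. ∎

### A.5 Proof of Theorem 3

As in (4), $0<\psi_\omega(y,y')\le C\min(1,e^y)\min(1,e^{y'})$. This bound is $\nu_\omega$-integrable because both tilts lie in $(0,1)$.

Given $A_{ij}=1$, the scores $h_i$ and $h_j$ are independent. If $z_i^*=k$ and $w_j^*=l$, then
$$\mathbb E\big[e^{t_{kk'}h_i(k')}\mid A_{ij}=1\big]=(1+o(1))\Big(\frac{\pi^*_{k'}\mu^*_{k'l}}{\pi^*_k\mu^*_{kl}}\Big)^{t_{kk'}}e^{-I_{ik'}},$$
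and likewise for $j$. Quadruples involving a label that is not nearest have $\Xi_\omega=o(\Xi)$. In the sparse case, Lemma 2(iii) therefore yields
$$\sum_{i,j}\mathbb E\varphi(\psi^M_{ij})=\sum_\omega\Xi_\omega\int_{[-M,M]^2}\varphi(\psi_\omega)\,d\nu_\omega+o(\Xi).\tag{26}$$
Part (a) follows by taking $\varphi(y)=y$ and using (24) and Theorem 2(b).

For (b), the dense case has all $\xi_\omega=0$ and is covered by Theorem 1. In the sparse case, take $\varphi(y)=1-e^{-\zeta y}$ with $\zeta>0$. Then $e^{-\zeta\Psi_M}=\prod_e(1-X_e)$ with $X_e\in[0,1]$. The Bonferroni inequalities, (25) and (26) give
$$\mathbb Ee^{-\zeta\Psi_M}\to\exp\Big\{-\sum_\omega\xi_\omega\int_{[-M,M]^2}(1-e^{-\zeta\psi_\omega})\,d\nu_\omega\Big\}.$$
Letting $M\to\infty$ and using (24), we obtain the Laplace transform of the stated Poisson sum. Theorem 1 transfers the limit from $\Psi$ to $\Delta$, $\hat\Delta$ and $\hat\Psi$. ∎
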